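\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\norm}[1]{\left\|{#1}\right\|}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\rmF}{\mathrm{F}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ba}{\bar{a}}
\newcommand{\bb}{\bar{b}}
\newcommand{\hU}{\widehat{U}}
\newcommand{\hV}{\widehat{V}}
\newcommand{\tU}{\widetilde{U}}
\newcommand{\tV}{\widetilde{V}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Joint Dimensionality Reduction\\without Pooling the Two Feature Vectors}
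\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A response often depends on two feature vectors that are stored at different sites, and only through a low-dimensional linear embedding of each. We determine when the embeddings can be recovered without moving the data. For Gaussian features of dimension $\Theta(n)$ and $O(n)$ samples, every noisy link function falls into one of two explicit classes. In the first, $O(n\log^2 n)$ bits of communication suffice. In the second, $\Theta(n^2)$ bits are needed, which is the size of the data set, and no polynomial number of samples brings the cost below $n^{6/5-o(1)}$. When neither feature vector is informative by itself, we also find the exact sample size, including its constant, at which the cost of weak recovery falls from quadratic to nearly linear. The lower bounds use no hardness conjecture, and allow unlimited interaction and unlimited computation.
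\end{abstract}

\section{Introduction}
Supervised dimensionality reduction looks for a few linear combinations of the features that explain a response. In multi-modal problems there are two feature vectors $a\in\bbR^{n_1}$ and $b\in\bbR^{n_2}$, and each needs its own embedding. Li and Bresler \cite{LB,LWCB} estimate both embeddings from the singular vectors of a response-weighted cross-moment of $a$ and $b$. Their method succeeds in problems where neither vector is informative alone. It fails when the link function is even in one of its arguments.

The two vectors are often collected by different parties, say an imaging center and a clinic. As we recall in Section \ref{sec:warm}, the cross-moment estimator can then be computed with very little communication. This paper asks whether any other method can do so where that estimator fails, or with fewer samples. Let $n=\min\{n_1,n_2\}$, and let $m$ be the number of samples. We obtain the following answers.
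\begin{enumerate}
\item Suppose each feature vector alone is independent of the response. Then there is an explicit threshold $m_*=\sqrt{n_1n_2}/\sigma$. Above it, a spectral method correlates with both embeddings using $O(n\log^2n)$ bits. Below it, with $m=O(n)$, every method needs $\Omega(n^2)$ bits (\emph{Section \ref{sec:sharp}}).
\item If $\sigma=0$, then $n^{6/5-o(1)}$ bits are needed for every polynomial $m$. The exponent tends to $2$ as the order of the link function grows (\emph{Section \ref{sec:large}}).
\item For a general noisy link function, an explicit criterion decides whether accurate recovery from $O(n)$ samples costs $O(n\log^2n)$ bits or $\Theta(n^2)$ bits (\emph{Section \ref{sec:general}}).
\end{enumerate}
The embeddings have only $O(n)$ degrees of freedom, and only constant accuracy is requested. The lower bounds therefore do not come from the cost of describing the answer.

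The lower bounds also apply to algorithms that run at one site. For $m=O(n)$, they cover any algorithm that reads the two data matrices through $o(n/\log n)$ matrix--vector products with $O(\log n)$-bit precision. They also cover the training of a network with one tower for each feature vector. The towers may have any size, since only the activations and gradients that pass between them are counted.

Sharp thresholds for one feature vector are known for spectral and message passing methods \cite{MM,Troiani,KMP}. Optimality is known among first-order methods with a bounded number of iterations \cite{CMW}, and sample exponents are known for statistical queries and low-degree polynomials \cite{DLB,DIKR}. The closest threshold results are those of Krzakala, Mergny, and Piccolo \cite{KMP} and of Du, Hu, and Lepsveridze \cite{DHL}. Applied to the concatenation of $a$ and $b$, the former gives the threshold $(n_1+n_2)/\sigma\geq 2m_*$. The latter proves that $m_*$ is the information-theoretic threshold for rank-one Gaussian canonical correlation analysis. For general link functions $m_*$ is not an information-theoretic threshold: it can be infinite although $O(n)$ pooled samples suffice. Communication bounds for split features have been proved for estimating and testing correlations and covariances \cite{HLPS,ST,RYA}. Quadratic bounds are known for detecting a correlated pair of coordinates when the samples are split \cite{DS}, and for worst-case linear algebra problems \cite{DKS}. To our knowledge, no superlinear lower bound was known for recovering the embeddings from split features.

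\subsection{Linear Estimator at Two Sites}\label{sec:warm}
Let $A$ and $B$ have rows $a_i^T$ and $b_i^T$, and let $D$ be the diagonal matrix of the responses. The estimator of \cite{LB} takes the leading singular vectors of $\frac1mA^TDB$. To multiply this matrix by a vector $v$, the owner of $B$ sends the $m$ numbers $Bv$. From a random start, $O(\log n)$ steps of the power method attain the largest singular value up to any fixed relative error, with no assumption on the spectral gap \cite{KW}. For matrices of bounded norm, rounding errors grow by a factor $n^{O(1)}$ over these steps. Hence $O(\log n)$ bits per number suffice, and the total cost is $O(m\log^2n)$ bits.

\subsection{Learning with Two Separated Feature Vectors}
The vectors $a\sim N(0,I_{n_1})$ and $b\sim N(0,I_{n_2})$ are independent. The response $y$ takes values in a standard Borel space, and depends on them only through
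\[
\ba=U^Ta\in\bbR^{r_1},\qquad \bb=V^Tb\in\bbR^{r_2},
\]
where $U$ and $V$ have orthonormal columns. The \emph{link} is the conditional distribution of $y$ given $(\ba,\bb)$. It stays fixed while $n\to\infty$ with $n_1\asymp n_2$. Constants $c,C$ may depend on the link and on the bounds assumed for $n_1/n_2$ and $m$. The matrices $U$ and $V$ are independent and uniformly distributed. Our upper bounds hold for every fixed $U,V$ as well.

Alice holds $A\in\bbR^{m\times n_1}$ and Bob holds $B\in\bbR^{m\times n_2}$. Both know the link and all the responses, and they share a random seed. In a \emph{protocol} they exchange bits, each a measurable function of what its sender knows. The common information determines who speaks next. The cost is the maximum number of bits sent. At the end, each party estimates its own embedding.

The lower bounds assume noise in the response. We call the link \emph{noisy} if it has a density $p$ with respect to the marginal distribution of $y$ such that
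\begin{equation}\label{eq:noise}
1/M\leq p(y|\ba,\bb)\leq M
\end{equation}
for a constant $M\geq2$. Every binary classifier whose labels are flipped with a fixed probability $\epsilon\in(0,\frac12)$ is noisy. No smoothness is required.

\section{Optimal Sample Complexity}\label{sec:sharp}
Call the link \emph{joint} if $y$ is independent of $\ba$ and is also independent of $\bb$. Neither party can then learn anything alone. Define
\[
Q(y)=\bbE[\ba\bb^T\mid y],\qquad \cF(Z)=\bbE[Q(y)ZQ(y)^T],\qquad \sigma=\norm{\bbE[Q(y)\otimes Q(y)]}.
\]
Thus $\sigma$ is the operator norm of $\cF$ for the Frobenius norm. In this section and the next, the outputs are unit vectors $\hat u,\hat v$. Their \emph{overlaps} are $\bbE\|U^T\hat u\|^2$ and $\bbE\|V^T\hat v\|^2$.

\begin{theorem}\label{thm:sharp}
Suppose the link is joint and $m/\sqrt{n_1n_2}\to\alpha\in(0,\infty)$.
\begin{enumerate}
\item[(a)] If $\alpha\sigma>1$, a polynomial-time protocol with $O(n\log^2n)$ bits has both overlaps bounded away from zero.
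\item[(b)] If $\alpha\sigma<1$ and the link is noisy, both overlaps tend to zero for every protocol with $o(n^2)$ bits.
\end{enumerate}
\end{theorem}

The running time in (a) takes the values $Q(y_i)$ as given. By a diagonal argument, (b) says that any fixed positive overlap costs $\Omega(n^2)$ bits.

As an example, take the indicator-type model of \cite{LB} with $r_1=r_2=1$:
\begin{equation}\label{eq:ex}
\bbP[y=1\mid\ba,\bb]=\epsilon+(1-2\epsilon)\,\one(g(\ba,\bb)>0).
\end{equation}
For $g=\ba\bb$ we have $Q(y)=\pm2(1-2\epsilon)/\pi$, so the threshold is
\[
m_*=\frac{\pi^2}{4(1-2\epsilon)^2}\sqrt{n_1n_2}.
\]
For $g=(|\ba|-t)\bb$, where $t$ is the median of $|\ba|$, the link is joint and $\sigma=0$. Part (b) then applies for every $\alpha$.

\section{Large Sample Sizes}\label{sec:large}
One might hope to replace communication by more samples. When $\sigma=0$, this is possible only to a limited extent. Say that a joint link has \emph{order at least $k$} if the moments of $\ba$ of degree less than $k$, given $(y,\bb)$, are those of a standard Gaussian, and the same holds with $\ba$ and $\bb$ exchanged. Every joint link has order at least $1$.

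\begin{theorem}\label{thm:large}
Suppose the link is joint and noisy, has order at least $k$, and has $\sigma=0$. Let $m\leq n^{O(1)}$ and fix $\epsilon>0$. Then both overlaps tend to zero for every protocol with at most $n^{2-4/(k+4)-\epsilon}$ bits.
\end{theorem}

For $k=1$ the exponent is $6/5$. Informative links of every order exist. By the Hobby--Rice theorem \cite{HR}, some function $\phi:\bbR\to\{\pm1\}$ is orthogonal to all polynomials of degree less than $k$ under the Gaussian measure, and we may take $g=\phi(\ba)\phi(\bb)$ in \eqref{eq:ex}. Thus there is a fixed rank-one classifier that needs $n^{1.99}$ bits at every polynomial sample size.

\section{General Link Functions}\label{sec:general}
For a general link, each party may find some directions alone. Sharing the corresponding features may then expose further directions. The next definition describes where this process stops.

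Let $S\subset\bbR^{r_1}$ and $T\subset\bbR^{r_2}$ be subspaces. Write $\ba_S$ and $\ba_\perp$ for the projections of $\ba$ onto $S$ and $S^\perp$, define $\bb_T$ and $\bb_\perp$ likewise, and let $z=(y,\ba_S,\bb_T)$. The pair $(S,T)$ is \emph{closed} if
\begin{equation}\label{eq:closed}
\ba_\perp\text{ is independent of }z,\qquad \bb_\perp\text{ is independent of }z,\qquad \bbE[\ba_\perp\bb_\perp^T\mid z]=0.
\end{equation}
A pair is \emph{proper} if it is not $(\bbR^{r_1},\bbR^{r_2})$. The link is \emph{minimal} if there is no proper pair such that $y$ depends on the features only through $(\ba_S,\bb_T)$. Without minimality the embeddings are not identifiable.

The outputs are now matrices $\hU,\hV$ with $r_1,r_2$ orthonormal columns. Following \cite{LB}, their errors are $\|\tU^T\hU\|_\rmF$ and $\|\tV^T\hV\|_\rmF$, where $\tU,\tV$ are orthonormal bases for the complements of the ranges of $U,V$.

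\begin{theorem}\label{thm:general}
Suppose the link is minimal, and fix $\epsilon>0$. The following hold with probability $1-o(1)$.
\begin{enumerate}
\item[(a)] Both errors can be made at most $\epsilon$ with $O(n)$ samples and $O(n^2)$ bits.
\item[(b)] If no proper pair is closed, then $O(n)$ samples and $O(n\log^2n)$ bits suffice.
\item[(c)] Suppose a proper pair is closed and the link is noisy. Then both errors are at least $1-o(1)$ for every protocol with $O(n)$ samples and $o(n^2)$ bits. The same holds for every protocol with $n^{O(1)}$ samples and at most $n^{6/5-\epsilon}$ bits.
\end{enumerate}
\end{theorem}

For a closed pair, the matrix $\bbE[\ba y\bb^T]$ has its columns in $S$ and its rows in $T$. Hence the nonsingularity assumption of \cite{LB} implies case (b). The protocol in (b) uses only two operations: estimation at one site, and the cross-moment estimator applied to a function of the response and of the features already found. Part (c) shows that whenever these two operations fail, so does every other protocol of nearly linear cost with polynomially many samples.

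\section{Discussions}
\subsection{Ideas of the Proofs and Their Origins}
Both lower bounds start from one fact. A protocol with $K^2$ bits says little more about $AU$ than $O(K)$ linear combinations of the columns of $A$ would (Lemma \ref{lem:part}). This is a Gaussian version of the density-restoring partition of G\"o\"os, Pitassi, and Watson \cite{GPW}. It remains to show that these combinations, which depend on the data, are nearly orthogonal to $U$.

For Theorem \ref{thm:sharp}(b), we multiply the strength of the link by a complex parameter $\theta$. Taylor coefficients at $\theta=0$ are bounded by a many-replica form of the low-degree calculation \cite{KWB}, and this is where the threshold appears. The communication bound limits growth in $\theta$, which lets us continue from $\theta=0$ to $\theta=1$. Bounding a polynomial by its moments and continuing a Taylor series along a strip are both used in Barvinok's work \cite{Bar02,Bar16}. For Theorem \ref{thm:large}, hypercontractivity shows that one party cannot know much while the other knows little. Since they speak one at a time, neither can be the first to learn.

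The protocol in Theorem \ref{thm:sharp}(a) is a form of linearized message passing \cite{MM,KMP,DHL}, and its analysis uses a version of Haagerup's inequality \cite{Haa}. Growing a subspace by conditional Hermite moments, as in Theorem \ref{thm:general}, follows \cite{DLB,DIKR}. Closed pairs are an analogue of the subspaces at which those algorithms stop.

\subsection{Limitations}
We do not claim that the exponents in Theorem \ref{thm:large} are optimal. The exact threshold is proved only for joint links. The lower bounds need \eqref{eq:noise}, so they do not cover noiseless responses. The local steps in Theorem \ref{thm:general} use exhaustive search.

\begin{thebibliography}{99}\small
\bibitem{LB} Y. Li and Y. Bresler. Joint dimensionality reduction for two feature vectors. arXiv:1602.04398, 2016.
\bibitem{LWCB} Y. Li, B. Wen, H. Cheng, and Y. Bresler. Joint dimensionality reduction for separable embedding estimation. arXiv:2101.05500, 2021.
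\bibitem{MM} M. Mondelli and A. Montanari. Fundamental limits of weak recovery with applications to phase retrieval. \emph{Found. Comput. Math.}, 2019.
\bibitem{Troiani} E. Troiani, Y. Dandi, L. Defilippis, L. Zdeborov\'a, B. Loureiro, and F. Krzakala. Fundamental computational limits of weak learnability in high-dimensional multi-index models. \emph{AISTATS}, 2025.
\bibitem{KMP} F. Krzakala, P. Mergny, and V. Piccolo. Spectral phase transitions in Gaussian multi-index models. arXiv:2608.12183, 2026.
\bibitem{CMW} M. Celentano, A. Montanari, and Y. Wu. The estimation error of general first order methods. \emph{COLT}, 2020.
\bibitem{DLB} A. Damian, J. Lee, and J. Bruna. The generative leap: tight sample complexity for efficiently learning Gaussian multi-index models. \emph{NeurIPS}, 2025.
\bibitem{DIKR} I. Diakonikolas, G. Iakovidis, D. Kane, and L. Ren. Algorithms and SQ lower bounds for robustly learning real-valued multi-index models. arXiv:2505.21475, 2025.
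\bibitem{DHL} H. Du, H. Hu, and S. Lepsveridze. Optimal spectral algorithms for correlated two-view models in high dimensions. arXiv:2605.19364, 2026.
\bibitem{HLPS} U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz. Communication complexity of estimating correlations. arXiv:1901.09100, 2019.
\bibitem{ST} K. R. Sahasranand and H. Tyagi. Communication complexity of distributed high dimensional correlation testing. arXiv:2005.10571, 2020.
\bibitem{RYA} M. R. Rahmani, M. H. Yassaee, and M. R. Aref. Fundamental limits of distributed covariance matrix estimation via a conditional strong data processing inequality. arXiv:2507.16953, 2025.
\bibitem{DS} Y. Dagan and O. Shamir. Detecting correlations with little memory and communication. arXiv:1803.01420, 2018.
\bibitem{DKS} Y. Dagan, G. Kur, and O. Shamir. Space lower bounds for linear prediction in the streaming model. \emph{COLT}, 2019.
\bibitem{KW} J. Kuczy\'nski and H. Wo\'zniakowski. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. \emph{SIAM J. Matrix Anal. Appl.}, 1992.
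\bibitem{HR} C. Hobby and J. Rice. A moment problem in $L_1$ approximation. \emph{Proc. Amer. Math. Soc.}, 1965.
\bibitem{GPW} M. G\"o\"os, T. Pitassi, and T. Watson. Query-to-communication lifting for BPP. \emph{FOCS}, 2017.
\bibitem{KWB} D. Kunisky, A. Wein, and A. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636, 2019.
\bibitem{Bar02} A. Barvinok. Estimating $L^\infty$ norms by $L^{2k}$ norms for functions on orbits. \emph{Found. Comput. Math.}, 2002.
\bibitem{Bar16} A. Barvinok. \emph{Combinatorics and Complexity of Partition Functions}. Springer, 2016.
\bibitem{Haa} U. Haagerup. An example of a non nuclear $C^*$-algebra, which has the metric approximation property. \emph{Invent. Math.}, 1979.
\bibitem{RX} \'E. Ricard and Q. Xu. A noncommutative martingale convexity inequality. \emph{Ann. Probab.}, 2016.
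\bibitem{Beck} W. Beckner. Inequalities in Fourier analysis. \emph{Ann. of Math.}, 1975.
\bibitem{Ran} T. Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge, 1995.
\bibitem{FSW} Z. Fan, Y. Sun, and Z. Wang. Principal components in linear mixed models with general bulk. arXiv:1903.09592, 2019.
\bibitem{Shl} D. Shlyakhtenko. $A$-valued semicircular systems. \emph{J. Funct. Anal.}, 1999.
\end{thebibliography}

\section{Proofs}

\subsection{Lemmas for the Lower Bounds}\label{sec:prelim}
We write $\gamma$ for the standard Gaussian measure in any dimension. A kernel is \emph{centered} if its integral in either argument vanishes for every value of the other. For a joint noisy link, write $p(y|\ba,\bb)=1+\ell_y(\ba,\bb)$. This is the density of $(\ba,\bb)$ given $y$ with respect to $\gamma\times\gamma$. After a change on a null set, $\ell_y$ is centered and $|\ell_y|\leq M$.

Under $\bbE_0$, the matrices $A,B$ are standard Gaussian and independent of each other, of the responses, and of $U,V$. Given the responses and $U,V$, the true density of $(A,B)$ is $L_1$, where
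\[
L_\theta=\prod_{i=1}^m\left(1+\theta\,\ell_{y_i}(U^Ta_i,V^Tb_i)\right)=\sum_{d=0}^m\theta^de_d .
\]
Under this density each of $A$ and $B$ is still standard Gaussian.

\begin{lemma}\label{lem:part}
Let $E\subset\bbR^{m\times n_1}$ be measurable with $\gamma(E)\geq e^{-K^2}$. There are a countable partition $\{F_\omega\}$ of $E$, sets $F_\omega\subset E_\omega\subset E$ with $\sum_\omega\one_{E_\omega}\leq K+1$, and orthogonal projections $P_\omega$ of rank at most $r_1K$, with the following property. For every $U$ with $r_1$ orthonormal columns and every measurable $h\geq0$,
\begin{equation}\label{eq:part}
\bbE\left[\one_{F_\omega}(A)\,h(AP_\omega,AU)\right]\leq e^K\,\bbE\left[\one_{E_\omega}(A)\,h\big(AP_\omega,\,AP_\omega U+A'(I-P_\omega)U\big)\right],
\end{equation}
where $A,A'$ are independent standard Gaussian matrices.
\end{lemma}
\begin{proof}
Let $U_1,U_2,\dots$ be dense among the possible $U$. For a finite word $\omega$ of positive integers, let $P_\omega$ project onto the span of the columns of the corresponding $U_k$. Let $\bbP_\omega(F)$ be the conditional probability of $F$ given $AP_\omega$, defined everywhere by integrating out $A(I-P_\omega)$.

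Start from $E_\emptyset=E$. Given $E_\omega$, define for $k=1,2,\dots$
\[
G_k=E_\omega\setminus\bigcup_{k'<k}E_{\omega k'},\qquad E_{\omega k}=G_k\cap\left\{\bbP_{\omega k}(G_k)>e^K\bbP_\omega(E_\omega)\right\},
\]
and let $F_\omega=\bigcap_kG_k$. The event in braces depends only on $AP_{\omega k}$, so $\bbP_{\omega k}(E_{\omega k})=\bbP_{\omega k}(G_k)$ on it. By induction, $\bbP_\omega(E_\omega)\geq e^{K|\omega|-K^2}$ on $E_\omega$. Hence $E_\omega$ is empty when $|\omega|>K$. This gives the partition, the multiplicity bound, and the rank bound.

The set $F_\omega$ lies in $G_k$ and avoids the event in braces. Therefore $\bbP_{\omega k}(F_\omega)\leq e^K\bbP_\omega(E_\omega)$ everywhere, which proves \eqref{eq:part} for $U=U_k$. For bounded continuous $h$, both sides are continuous in $U$. So \eqref{eq:part} holds for all $U$ and such $h$. It is then an inequality between finite Borel measures, and holds for all measurable $h\geq0$.
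\end{proof}

Given $A$, the rows of the second argument on the right of \eqref{eq:part} are independent, with distributions
\begin{equation}\label{eq:rows}
N(X^Ta_i,\;I-X^TX),\qquad X=P_\omega U.
\end{equation}
We will use the elementary bound $\norm{N(x,I-D)-\gamma}_{\mathrm{TV}}\leq C(\|x\|+\tr D)$ for $0\preceq D\preceq I$. Here $\norm{\cdot}_{\mathrm{TV}}$ is the total mass of the absolute value of a signed measure.

\begin{lemma}\label{lem:kernel}
(a) Let $\ell_1,\dots,\ell_N$ be complex kernels, centered for the laws of independent variables $\xi_i,\eta_i$, with $|\ell_i|\leq\epsilon\leq1$. Then
\[
\Big|\bbE\Big[f(\xi)g(\eta)\prod_i(1+\ell_i(\xi_i,\eta_i))\Big]\Big|\leq\|f\|_{1+\epsilon}\|g\|_{1+\epsilon}.
\]
(b) Let $\nu,\nu'$ be probability measures within $\epsilon$ of $\gamma$ in total variation, and let $|\theta|\leq1+\frac1{4M}$. The kernel $1+\theta\ell_y$ defines a bilinear form on $L^2(\nu)\times L^2(\nu')$ of norm at most $1+C|\theta|\epsilon^2$.
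\end{lemma}
\begin{proof}
(a) Let $p=1+\epsilon$. For $N=1$ the left side is at most $|\bbE f||\bbE g|+\epsilon\|f-\bbE f\|_p\|g-\bbE g\|_p$. Apply Cauchy--Schwarz and the inequality $|\bbE f|^2+(p-1)\|f-\bbE f\|_p^2\leq\|f\|_p^2$, valid for $1<p\leq2$ \cite{RX}. Each kernel is thus a contraction from $L^p$ to $L^{p'}$, where $p'\geq p$ is the dual exponent. By Minkowski's integral inequality, so is their tensor product \cite{Beck}.

(b) Split each function into its mean and a mean-zero part. By centering, a single integral of $\ell_y$ against $\nu$ or $\nu'$ is at most $M\epsilon$ in modulus, and the double integral is at most $M\epsilon^2$. Between mean-zero functions we may replace $\ell_y$ by the nonnegative kernel $1-1/M+\ell_y$ and apply Schur's test. The norm is therefore at most that of
\[
\begin{pmatrix}1+|\theta|M\epsilon^2&|\theta|M\epsilon\\|\theta|M\epsilon&|\theta|(1-1/M+M\epsilon)\end{pmatrix}.
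\]
If $\epsilon\leq1/(2M^2)$, the last entry is at most $1-1/(4M)$. The norm is then at most $1+|\theta|M\epsilon^2+4M(|\theta|M\epsilon)^2$. For larger $\epsilon$, use the trivial bound $1+|\theta|M$.
\end{proof}

\begin{lemma}\label{lem:haar}
Fix $0<\lambda<1$. For large $n$, every orthogonal projection $P$ satisfies
\[
\bbE\exp\left(\lambda n_1\|PU\|_\rmF^2/2\right)\leq e^{C_\lambda\rank P}.
\]
\end{lemma}
\begin{proof}
Write a standard Gaussian $n_1\times r_1$ matrix as $G=U(G^TG)^{1/2}$. The factors are independent, so $\bbE[G|U]=c_nU$ with $c_n^2/n_1\to1$. For $\lambda<\lambda'<1$, Jensen's inequality gives $\bbE\exp(\lambda'c_n^2\|PU\|_\rmF^2/2)\leq(1-\lambda')^{-r_1\rank P/2}$.
\end{proof}

\paragraph{From protocols to projections.}
Fix the responses and the random seed. Append the two outputs, rounded to accuracy $1/n$, to the transcript. Pad the transcript to a fixed length $K^2/2\geq n\log n$. Each node of the protocol tree corresponds to a product set $E\times E'$ of inputs. When one party speaks, the other party's set does not change.

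Intersect all these sets with a set of \emph{regular} matrices, which is specified in each proof. Discard the sets of Gaussian measure less than $e^{-K^2}$; their total measure is at most $e^{-n}$. Apply Lemma \ref{lem:part}, or its analogue for Bob, once to each remaining set. Let $\cG$ be the event that $A$ and $B$ are regular and that no set along their path was discarded.

On $\cG$, at each node of the path, the pieces containing $A$ and $B$ determine projections $P$ and $P'$. At the leaf, enlarge their ranges by $\hat u$ and $\hat v$ to obtain $\bar P$ and $\bar P'$. All these projections have rank $O(K)$.

\subsection{Proof of Theorem \ref{thm:sharp}(a)}
Let $\lambda=\alpha\sigma>1$. Let $\cQ:\bbR^{m\times r_2}\to\bbR^{m\times r_1}$ apply $Q(y_i)$ to the $i$th row; note that $\|Q(y)\|\leq1$. Define
\[
W_1=AA^T/n_1-I,\qquad W_2=BB^T/n_2-I,\qquad \cL=W_1\cQ W_2\cQ^T,
\]
where $W_1,W_2$ act by left multiplication. The parties can apply $\cL$ or $\cL^T$ by exchanging $O(m)$ numbers. We first study this operator in the absence of a signal.

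\begin{lemma}\label{lem:free}
For $j=1,2$, let $G_j$ be a standard Gaussian matrix with $m$ rows and $n_j+O(1)$ columns. Suppose $G_1$, $G_2$, and the responses are independent. Let $W_j^0=G_jG_j^T/n_j-I$ and $\cL_0=W_1^0\cQ W_2^0\cQ^T$. Fix $t\geq1$.
\begin{enumerate}
\item[(a)] With probability $1-o(1)$, $\|\cL_0^t\|\leq Ct\lambda^t$, where $C$ does not depend on $t$.
\item[(b)] Let $\Omega$ be a product of consecutive factors of $\cL_0^t$ that begins and ends with some $W_j^0$. Let $x,x'$ have bounded norm and, jointly with the responses, be independent of $G_1,G_2$. Then $\langle x,\Omega x'\rangle\to0$ in probability.
\end{enumerate}
\end{lemma}
\begin{proof}
We use strong asymptotic freeness \cite[Section 4.2]{FSW}, in the following form. Let $X_1,X_2$ be independent $N\times N$ GOE matrices with off-diagonal variance $1/N$. Let $Y$ be a tuple of fixed length of deterministic matrices with bounded norms. Let $x_1,x_2$ be semicircular elements, free from each other and from the $N\times N$ matrices with their normalized trace. Then $\|p(X,Y)\|\leq\|p(x,Y)\|+o(1)$ almost surely for each fixed $*$-polynomial $p$. We apply this to each block of our operators, which loses only a factor depending on $r_1,r_2$. The free elements can be realized as $x_j=l_j+l_j^*$, where
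\begin{equation}\label{eq:fock}
l_i^*Yl_j=\one(i=j)\,N^{-1}\tr Y
\end{equation}
for every $N\times N$ matrix $Y$ \cite{Shl}.

Condition on the responses and on $x,x'$. Embed $G_j/\sqrt N$ as $\Pi_0X_j\Pi_j$, where $\Pi_0,\Pi_1,\Pi_2$ are coordinate projections that sum to the identity. By \eqref{eq:fock}, the free version of $W_j^0$ is $c_j+d_j+c_j^*+O(1/n)$, where
\[
c_j=\tfrac N{n_j}\Pi_0l_j\Pi_jl_j\Pi_0,\qquad d_j=\tfrac N{n_j}\Pi_0l_j\Pi_jl_j^*\Pi_0.
\]
Expand $\cL_0^t$. The indices $1$ and $2$ alternate, so by \eqref{eq:fock} a term vanishes if a factor $d$ or $c^*$ is followed by a factor $d$ or $c$. Only $4t+1$ terms remain. Each is a string of $c$'s, then at most one $d$, then a string of $c^*$'s, interlaced with $\cQ$ and $\cQ^T$.

For diagonal $Y$ supported on $\Pi_0$, we have $c_j^*Yc_j=(1+o(1))n_j^{-1}(\tr Y)\Pi_0$. Apply this from the inside out to $\Gamma^*\Gamma$, where $\Gamma$ is a string with $q$ factors $c$. We obtain $q$ alternating factors $m/n_j$, and $q-1$ alternating applications of the empirical versions of $\cF$ and its adjoint $\cF^*$ to the identity. Hence $\|\Gamma\|\leq C\lambda^{q/2}+o(1)$. The same holds for strings of $c^*$'s, which proves (a).

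Each surviving term of $\Omega$ begins with $\Pi_0l_j$ or ends with $l_j^*\Pi_0$. For a rank-one projection $\Pi$, \eqref{eq:fock} gives $\|\Pi l_j\|=N^{-1/2}$. Including the projections onto the columns of $x,x'$ among the deterministic matrices proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(a)]
Let $\bar A=AU$ and $\bar B=BV$. With $G_1=A\tU$ and $G_2=B\tV$,
\[
W_1=W_1^0+\bar A\bar A^T/n_1,\qquad W_2=W_2^0+\bar B\bar B^T/n_2.
\]
Let $Z$ be a unit eigenvector of $\cF\cF^*$ with eigenvalue $\sigma^2$, and let $x=\bar AZ/\sqrt m$, so that $\|x\|_\rmF\to1$. Expand $\langle x,\cL^tx\rangle$. Each term that contains some $W_j^0$ tends to zero by Lemma \ref{lem:free}(b). For fixed $Z,Z'$, the law of large numbers gives
\[
\tfrac1m\bar B^T\cQ^T(\bar AZ)\to\cF^*(Z),\qquad \tfrac1m\bar A^T\cQ(\bar BZ')\to\cF(Z').
\]
So the remaining term tends to $\lambda^{2t}$. Fix $t$ with $\lambda^{2t}\geq4Ct\lambda^t$. The power method of Section \ref{sec:warm} finds a unit $x_0$ with $\|\cL^tx_0\|_\rmF\geq\lambda^{2t}/2$, using $O(n\log^2n)$ bits.

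Let $\cL_A=W_1^0\cQ W_2\cQ^T$. Because the link is joint, $A\tU$, $B$, and the responses are independent. Lemma \ref{lem:free}(a) thus gives $\|\cL_A^t\|\leq\lambda^{2t}/4$. Moreover,
\[
(\cL^t-\cL_A^t)x_0=\sum_{j=0}^{t-1}\cL_A^{t-1-j}\,\frac{\bar A\bar A^T}{n_1}\,w_j,\qquad w_j=\cQ W_2\cQ^T\cL^jx_0.
\]
With probability $1-o(1)$, some $j$ therefore has $\|U^TA^Tw_j\|_\rmF\geq c\sqrt m$, while $\|A^Tw_j\|_\rmF\leq C\sqrt m$. Alice outputs a random one of the $tr_1$ columns of the matrices $A^Tw_j$, normalized. Her overlap is bounded away from zero. The same argument with $W_1\cQ W_2^0\cQ^T$ applies to Bob and the matrices $B^T\cQ^T\cL^jx_0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}(b)}
View $w=(U,V)$ as one long vector, and define
\[
Z_{d,j}(h)=\bbE_{U,V}\left[e_d\,\langle h,w\rangle^{2j}\right].
\]
This is a polynomial in $h$ whose coefficients depend on the data. The next lemma does not involve a protocol. We use the convention $0^0=1$.

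\begin{lemma}\label{lem:taylor}
If $\alpha\sigma<1$, there are constants $R\in(1,1+\frac1{4M}]$ and $\Lambda,\delta_0>0$ such that, uniformly in $0\leq d,j\leq\delta_0n$,
\begin{equation}\label{eq:taylor}
\bbE_0\sup_{\|h\|=1}|Z_{d,j}(h)|\leq e^{o(n)}R^{-d}(\Lambda j/n)^j.
\end{equation}
Here the expectation includes the responses.
\end{lemma}
\begin{proof}
Choose $R_0\in(1,1+\frac1{4M}]$ with $\alpha\sigma R_0^2<1$. Let $N$ be the largest even integer with $N(d+j)\leq\epsilon_1n$, where $\epsilon_1$ is a small constant chosen below. With $\delta_0=\epsilon_1/4$ we have $N\geq2$. If $d+j=o(n)$, then \eqref{eq:taylor} follows from $|Z_{d,j}|\leq\binom mdM^d(r_1+r_2)^j$. Passing to subsequences, we may therefore assume that $N$ is fixed. The constants $C,C_1,\kappa,\epsilon_0,\epsilon_1$ below do not depend on $N$.

\emph{Step 1: replicas.} Let $g$ be standard Gaussian. A homogeneous polynomial $p$ of degree $q$ satisfies $\bbE\,p(g)^2\geq q!\sup_{\|h\|=1}p(h)^2$, as one sees by projecting onto the Hermite polynomials of degree $q$. Apply this to $Z_{d,j}^{N/2}$. For independent copies $w_k=(U_k,V_k)$ of $w$, we get
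\begin{equation}\label{eq:rep}
\bbE_0\sup_{\|h\|=1}|Z_{d,j}(h)|^N\leq\bbE_{w_1,\dots,w_N}\left[\frac{\bbE_g\prod_k\langle g,w_k\rangle^{2j}}{(jN)!}\,|\Phi_d|\right].
\end{equation}
Here $\Phi_d$ is the coefficient of $\theta_1^d\cdots\theta_N^d$ in $\Phi^m$, and
\[
\Phi(\theta_1,\dots,\theta_N)=\bbE_0\prod_{k=1}^N\left(1+\theta_k\ell_y(U_k^Ta,V_k^Tb)\right).
\]
Let $G=I+\Delta$ and $G'=I+\Delta'$ be the Gram matrices with blocks $U_k^TU_l$ and $V_k^TV_l$. The diagonal blocks of $\Delta,\Delta'$ are zero. Put
\[
\cI_1=-\tfrac12\log\det G,\quad \cI_2=-\tfrac12\log\det G',\quad \cI=\cI_1+\cI_2,\quad \cJ=n_1\cI_1+n_2\cI_2,
\]
and $\beta=\max\{\|G\|,\|G'\|\}$. Since $2\cI_1$ is the sum of $x-1-\log x$ over the eigenvalues $x$ of $G$,
\begin{equation}\label{eq:gram}
\beta\leq2+4\cI\leq4e^{\cI},\qquad \|\Delta\|_\rmF^2\leq4\beta\,\cI_1,\qquad\|\Delta'\|_\rmF^2\leq4\beta\,\cI_2.
\end{equation}
The Gram matrix of the $w_k$ has norm at most $(r_1+r_2)\beta$. By the AM--GM inequality and $\bbE(\chi_N^2)^q\leq(N+2q)^q$, the fraction in \eqref{eq:rep} is at most
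\begin{equation}\label{eq:frac}
(C\beta/N)^{jN}\leq(4C/N)^{jN}e^{\epsilon_1\cJ}.
\end{equation}
We claim that, for some $\kappa\in[\frac12,1)$ and all small enough $\epsilon_1$,
\begin{equation}\label{eq:coef}
|\Phi_d|\leq R_0^{-dN}e^{\kappa\cJ}.
\end{equation}
Let $f,f'$ be the densities of $N(0,G),N(0,G')$ with respect to $\gamma$. Then $\Phi$ is the average over $y$ of the bilinear form with kernel $\bigotimes_k(1+\theta_k\ell_y)$, evaluated at $(f,f')$.

\emph{Step 2: the case $\cI\leq\epsilon_0$, for a small constant $\epsilon_0$.} Here $\|f\|_2^2=\det(I-\Delta^2)^{-1/2}$. The degree-two Hermite component of $f$ is $\sum_{k<l}\xi_k^T\Delta_{kl}\xi_l$, with squared norm $\frac12\|\Delta\|_\rmF^2$. So the rest of $f-1$ has norm at most $C\|\Delta\|_\rmF^2$, and likewise for $f'$. For $|\theta_k|\leq R_0$, the form has norm at most one by Lemma \ref{lem:kernel}(b). By centering, it does not couple constants to mean-zero functions. Thus
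\[
\Big|\Phi-1-\sum_{k<l}\theta_k\theta_l\langle\Delta_{kl},\cF(\Delta'_{kl})\rangle\Big|\leq C\sqrt{\epsilon_0}\,\|\Delta\|_\rmF\|\Delta'\|_\rmF.
\]
Since $\beta\leq1+C\sqrt{\epsilon_0}$, this and \eqref{eq:gram} give
\[
m\log|\Phi|\leq\tfrac m2(R_0^2\sigma+C\sqrt{\epsilon_0})\|\Delta\|_\rmF\|\Delta'\|_\rmF,\qquad
\cJ\geq\tfrac{\sqrt{n_1n_2}}2(1-C\sqrt{\epsilon_0})\|\Delta\|_\rmF\|\Delta'\|_\rmF.
\]
As $\alpha\sigma R_0^2<1$, we can fix $\epsilon_0$ and $\kappa$ so that $|\Phi|^m\leq e^{\kappa\cJ}$. Cauchy's estimate gives \eqref{eq:coef}.

\emph{Step 3: the case $\cI>\epsilon_0$.} Let $s=1/(2\beta)$. A Gaussian integral, the bound $-\log(1-x)\leq x+x^2$ for $|x|\leq\frac12$, and \eqref{eq:gram} give
\[
\|f\|_{1+s}^{1+s}=(\det G)^{-s/2}\det(I-s\Delta)^{-1/2}\leq e^{s\cI_1+s^2\|\Delta\|_\rmF^2/2}\leq e^{\cI_1}.
\]
By Lemma \ref{lem:kernel}(a), $|\Phi|\leq e^{\cI}$ when all $|\theta_k|\leq s/M$. Also $\Phi(0)=1$. By the Schwarz lemma on complex lines, $|\Phi-1|\leq\epsilon_0n/(4m)$ on the polydisc of radius $\tau=cse^{-\cI}$, for a small constant $c$. By \eqref{eq:gram}, $\log(R_0/\tau)\leq C_1\cI$. Cauchy's estimate now gives
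\[
|\Phi_d|\leq\tau^{-dN}e^{\epsilon_0n/4}\leq R_0^{-dN}\exp\left(C_1\epsilon_1n\cI+n\cI/4\right).
\]
This proves \eqref{eq:coef} if $\epsilon_1\leq1/(4C_1)$.

\emph{Step 4: integration.} Require also $\kappa+\epsilon_1<1$. The off-diagonal blocks of $G$ have density proportional to $(\det G)^{(n_1-Nr_1-1)/2}$ on a bounded set. The normalizing factor is polynomial in $n$ for fixed $N$, and $\det G\leq1$. The same holds for $G'$, so $\bbE\,e^{(\kappa+\epsilon_1)\cJ}=e^{o(n)}$. Combine \eqref{eq:rep}, \eqref{eq:frac}, and \eqref{eq:coef}, and take $N$th roots. Since $N\geq\epsilon_1n/(2(d+j))$, the left side of \eqref{eq:taylor} is at most $e^{o(n)}R_0^{-d}(C(d+j)/n)^j$. Finally, let $R=\sqrt{R_0}$ and use $(1+d/j)^j\leq(\log R)^{-j}R^d$.
\end{proof}

By Markov's inequality, for all response vectors outside a set of probability $1/n$, \eqref{eq:taylor} holds conditionally on the responses, for all $d,j$ at once. It suffices to prove the theorem for an arbitrary sequence of such response vectors and of seeds. We fix one from now on.

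Use the construction of Section \ref{sec:prelim}, where now $K=o(n)$. Call $A$ regular if $\|A\|\leq2(\sqrt m+\sqrt{n_1})$, and similarly for $B$. Then $\bbP_0[\cG^c]\leq e^{-cn}$. Define
\[
\rho=\|\bar PU\|_\rmF^2+\|\bar P'V\|_\rmF^2
\]
on $\cG$, and $\rho=0$ elsewhere. We must show that $\rho\to0$ in probability.

On $\cG$, $\rho$ is the squared norm of the projection of $w$ onto a data-dependent subspace of dimension $q=o(n)$. If $h$ is uniform on the unit sphere of that subspace, then
\[
\rho^j=\prod_{i=0}^{j-1}\frac{q+2i}{1+2i}\cdot\bbE_h\langle h,w\rangle^{2j}.
\]
For $j\leq\delta_0n$ the product is at most $\binom{q+j-1}j=e^{o(n)}$. Hence
\begin{equation}\label{eq:pseudo}
\left|\bbE_0[e_d\rho^j]\right|\leq e^{o(n)}R^{-d}(\Lambda j/n)^j,\qquad d,j\leq\delta_0n.
\end{equation}
Define complex measures by $\int\phi\,\rmd\mu_\theta=\bbE_0[L_\theta\one_\cG\,\phi(\rho)]$. They are nonnegative for $\theta\in[0,1]$, and $\mu_1$ is the true law of $\rho$ on $\cG$.

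\begin{lemma}\label{lem:slab}
Let $k\geq0$ be an integer, and let $|\phi|\leq1$ be supported on $[\frac kn,\frac{k+1}n)$. For $|\theta|\leq R$,
\[
\Big|\int\phi\,\rmd\mu_\theta\Big|\leq\exp\left(o(n)+(C_2|\theta|-\tfrac14)k\right),
\]
where $C_2$ is a constant and $o(n)$ is uniform.
\end{lemma}
\begin{proof}
Fix $U,V$, a leaf, and a pair of pieces $F_\omega\times F'_{\omega'}$. Then $\rho$ is constant. On each side, Lemma \ref{lem:part} gives a density bounded by $e^K$ with respect to a measure under which the rows are conditionally independent, with laws \eqref{eq:rows}. Condition on $AP_\omega$ and $BP'_{\omega'}$, and apply Lemma \ref{lem:kernel}(b) to each row. Norms multiply under tensor products of Hilbert spaces, so
\[
\left|\bbE_0\left[\one_{F_\omega}\one_{F'_{\omega'}}L_\theta\,\middle|\,U,V\right]\right|\leq e^{2K}\,\bbE_0\Big[\one_{E_\omega}\one_{E'_{\omega'}}\exp\Big(C|\theta|\sum_i\epsilon_i^2\Big)\,\Big|\,U,V\Big],
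\]
where $\epsilon_i=\|U^TP_\omega a_i\|+\|V^TP'_{\omega'}b_i\|+\rho$. By regularity and $\rho\leq r_1+r_2$, we have $\sum_i\epsilon_i^2\leq Cn\rho$.

Now average over $U,V$. By Lemma \ref{lem:haar}, $n\rho\geq k$ has probability at most $e^{O(K)-k/4}$ for each pair of pieces. The sum of $\gamma(E_\omega)\gamma(E'_{\omega'})$ over all leaves and pieces is at most $(K+1)^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(b)]
Let $c_0=\min\{\frac18,\frac1{e\Lambda}\}$. Call $\theta_*\in(0,1]$ \emph{safe} if there is $\delta\in(0,1)$ such that
\begin{equation}\label{eq:safe}
\mu_\theta([t,\delta))\leq e^{o(n)-c_0nt}\qquad\text{uniformly in }0\leq t\leq\delta,\ 0\leq\theta\leq\theta_*.
\end{equation}
By Lemma \ref{lem:slab}, $\theta_0=\min\{\frac1{8C_2},\frac{R-1}2\}$ is safe. We show that if $\theta_*\geq\theta_0$ is safe, then so is $\min\{1,\theta_*+\zeta\}$, with $\zeta>0$ independent of $\theta_*$ and $\delta$.

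\emph{Step 1: a bound near the real segment.} Let $\phi$ be as in Lemma \ref{lem:slab} and vanish outside $[0,\delta)$. The polynomial $\Psi(\theta)=\int\phi\,\rmd\mu_\theta$ is bounded by $e^{o(n)-c_0k}$ on $[0,\theta_*]$, and by $e^{o(n)+C_2Rk}$ on $|\theta|\leq R$. Take any subsegment of $[0,\theta_*]$ of length $\theta_0$, and remove it from the disc of radius $R-1$ about its midpoint. In this domain the two-constants theorem \cite{Ran} gives
\[
\log|\Psi(\theta)|\leq o(n)-\varpi(\theta)c_0k+(1-\varpi(\theta))C_2Rk,
\]
where $\varpi$ is the harmonic measure of the subsegment. It tends to one uniformly as $\theta$ approaches the subsegment. All these domains are translates of one another. Hence there is $\zeta\in(0,\frac{R-1}4)$, depending only on $c_0,C_2,R$, such that $|\Psi|\leq e^{o(n)}$ on the $2\zeta$-neighborhood $\mathcal O$ of $[0,\theta_*]$. Summing over $k$, the truncated moments
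\[
\mathsf M_j(\theta)=\int_{[0,\delta)}\rho^j\,\rmd\mu_\theta
\]
are bounded by $e^{o(n)}$ on $\mathcal O$, uniformly in $j$.

\emph{Step 2: Taylor approximation.} The coefficient of $\theta^d$ in $\mathsf M_j$ differs from $\bbE_0[e_d\rho^j]$ by at most
\[
\tbinom mdM^d(r_1+r_2)^j\left(\bbP_0[\cG^c]+\bbP_0[\rho\geq\delta]\right).
\]
Both probabilities are exponentially small, the second by Lemma \ref{lem:haar}. Choose $\delta'\leq\min\{\delta_0,1/\Lambda\}$ so small that this error, multiplied by $R^d$, is still exponentially small for $d,j\leq\delta'n$. Let $\mathsf T_j$ be the Taylor polynomial of $\mathsf M_j$ at zero of degree $\lfloor\delta'n\rfloor$. By \eqref{eq:pseudo}, and since $\bbE_0e_d=0$ for $d\geq1$, there is $c'>0$ such that
\begin{equation}\label{eq:T}
|\mathsf T_j(\theta)|\leq e^{o(n)}(\Lambda j/n)^j+e^{-c'n},\qquad|\mathsf T_0(\theta)-1|\leq e^{-c'n}
\end{equation}
for $|\theta|\leq R$ and $j\leq\delta'n$.

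The difference $\mathsf M_j-\mathsf T_j$ is bounded by $e^{o(n)}$ on $\mathcal O$, and has a zero of order at least $\delta'n$ at the origin. Map $\mathcal O$ conformally onto the unit disc, fixing the origin, and apply the Schwarz lemma. After decreasing $c'$,
\begin{equation}\label{eq:MT}
|\mathsf M_j(\theta)-\mathsf T_j(\theta)|\leq e^{-c'n},\qquad0\leq\theta\leq\theta_*+\zeta.
\end{equation}

\emph{Step 3: recovering the tail bound.} Let $0\leq\theta\leq\min\{1,\theta_*+\zeta\}$, so that $\mu_\theta\geq0$. For small $t$, apply Markov's inequality with $j=\lfloor c_0nt\rfloor$. By \eqref{eq:T} and \eqref{eq:MT},
\[
\mu_\theta([t,\delta))\leq t^{-j}\mathsf M_j(\theta)\leq e^{o(n)}(\Lambda c_0)^j+2t^{-j}e^{-c'n}.
\]
This is at most $e^{o(n)-c_0nt}$ for all $t$ below a small constant. So \eqref{eq:safe} holds on the longer segment, with a smaller $\delta$ and the same $c_0$.

After finitely many repetitions, $\theta_*=1$ is safe. Applying Steps 1 and 2 once more, with $j=0$, gives $\mu_1([0,\delta))\to1$. By \eqref{eq:safe}, $\mu_1([t,\delta))\to0$ for every fixed $t>0$. Thus $\rho\to0$ in probability. Since $\|U^T\hat u\|^2+\|V^T\hat v\|^2\leq\rho$ on $\cG$, both overlaps tend to zero.
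\end{proof}

\subsection{Proof of Theorem \ref{thm:large}}
Since $\tr\cF(I)=\bbE\|Q(y)\|_\rmF^2$, the assumption $\sigma=0$ means that $Q(y)=0$ almost surely.

\begin{lemma}\label{lem:smooth}
Let $z$ be the integral of $1+\ell_y$ against $N(x,I-D)\times N(x',I-D')$, where $0\preceq D,D'\preceq I$. Let $t=\|x\|+\sqrt{\tr D}$ and $t'=\|x'\|+\sqrt{\tr D'}$. There is a constant $c_1>0$ such that
\begin{align}
|z-1|&\leq C\min\{t,t'\}^k\max\{t,t'\}^2,\label{eq:small}\\
\log z&\leq\tfrac{1-c_1}2\left(\|x\|^2+\|x'\|^2\right)+C(\tr D+\tr D').\label{eq:big}
\end{align}
\end{lemma}
\begin{proof}
Suppose $0<t\leq\frac12$. Then $N(x,I-D)$ arises from $N(x/(2t),I-D/(4t^2))$ by the Ornstein--Uhlenbeck operator with correlation $2t$. The latter measure has a density of bounded $L^2(\gamma)$ norm. So the part of the density of $N(x,I-D)$ of Hermite degree at least $j$ has norm at most $C(2t)^j$.

The kernel $\ell_y$ annihilates degrees below $k$ in each argument. Hence $|z-1|\leq C\min\{1,t\}^k\min\{1,t'\}^k$. This gives \eqref{eq:small} if $k\geq2$ or $\max\{t,t'\}>\frac12$. In the remaining case, the pairing of the two degree-one parts vanishes because $Q(y)=0$. This leaves $|z-1|\leq Ctt'(t+t')$.

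Setting $D=D'=0$ changes $z$ by at most $C(\tr D+\tr D')$, and $z\geq1/M$. So it suffices to prove \eqref{eq:big} for $D=D'=0$. Let $u=(\|x\|^2+\|x'\|^2)/2$. The product of the $L^2(\gamma)$ norms of the two densities is $e^u$. Apply Schur's test to the nonnegative kernel $1-1/M+\ell_y$. Together with \eqref{eq:small} and \eqref{eq:noise}, this gives
\[
z\leq\min\left\{1+Cu^{3/2},\ \tfrac1M+\left(1-\tfrac1M\right)e^u,\ M\right\}.
\]
The three bounds keep $(\log z)/u$ away from one for small, intermediate, and large $u$, respectively.
\end{proof}

We may assume that $m\geq n$ and that $\epsilon$ is small. Use the construction of Section \ref{sec:prelim}, with $K^2=O(n^{2-4/(k+4)-\epsilon})$. Call $A$ regular if every set $\cS$ of rows satisfies
\begin{equation}\label{eq:rip}
\|A_\cS\|\leq\sqrt{n_1}+4\sqrt{|\cS|\log m},
\end{equation}
and similarly for $B$. By Gaussian concentration and a union bound, $\bbP[\cG]\to1$.

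At each step along the path of the protocol, define
\[
s_A=n_1\|PU\|_\rmF^2,\qquad s_B=n_2\|P'V\|_\rmF^2.
\]
Add two final steps, in which first $P$ is replaced by $\bar P$, and then $P'$ by $\bar P'$, in these definitions. Each step changes at most one of $s_A,s_B$. Let $J=K\log n$.

\begin{lemma}\label{lem:barrier}
Let $s,s'\geq0$ be integers with $\min\{s,s'\}\leq J$ and $s+s'\geq J-2$. At each step, for large $n$,
\[
\bbP\left[\cG,\ \lfloor s_A\rfloor=s,\ \lfloor s_B\rfloor=s'\right]\leq e^{-c(s+s')}.
\]
\end{lemma}
\begin{proof}
Let $\rho=(s+1)/n_1$ and $\rho'=(s'+1)/n_2$. By symmetry assume $\rho'\leq\rho$, so that $\rho'\leq(J+1)/n$. Suppose first that $\rho\leq\frac12$.

\emph{Step 1: smoothing.} Fix $U,V$. By Lemma \ref{lem:part}, the conditional probability of the event is at most
\begin{equation}\label{eq:sum}
e^{2K}\sum\bbE_0\Big[\one_{E_\omega}(A)\one_{E'_{\omega'}}(B)\prod_{i=1}^mz_i\Big].
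\end{equation}
The sum is over the nodes at this step and the pairs of pieces that give the values $s,s'$. Here $z_i$ is the integral of $1+\ell_{y_i}$ against
\[
N(X^Ta_i,I-X^TX)\times N(Y^Tb_i,I-Y^TY),
\]
where $X=P_\omega U$ and $Y=P'_{\omega'}V$ satisfy $\|X\|_\rmF^2\leq\rho$ and $\|Y\|_\rmF^2\leq\rho'$. Round $X,Y$ to $m^{-3}$-nets of these balls, which have $e^{O(n\log n)}$ points. The covariances are at least $I/2$, regular rows have norm $O(\sqrt n)$, and $z_i\geq1/M$. So rounding changes $\prod_iz_i$ by a factor of at most $2$.

\emph{Step 2: large rows.} Let $\cS$ consist of the rows with $\|X^Ta_i\|>\sqrt\rho\log n$ or $\|Y^Tb_i\|>\sqrt{\rho'}\log n$. By \eqref{eq:rip} and $\log m=O(\log n)$, we have $|\cS|=O(n/\log^2n)$. Using \eqref{eq:rip} again, $\|A_\cS\|^2\leq(1+o(1))n_1$ and $\|B_\cS\|^2\leq(1+o(1))n_2$. Then \eqref{eq:big} gives
\begin{equation}\label{eq:largerows}
\sum_{i\in\cS}\log z_i\leq\tfrac12(1-c_1+o(1))(s+s').
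\end{equation}

\emph{Step 3: the other rows.} Let $\tilde\ell_i=(z_i-1)\one(i\notin\cS)$, regarded as a kernel in $(a_i,b_i)$. By \eqref{eq:small},
\[
|\tilde\ell_i|\leq\tau,\qquad\tau=C(\log n)^{k+2}(\rho')^{k/2}\rho=o(1).
\]
For fixed $X,Y$, the kernel $z_i-1$ is centered for the Gaussian measures. Each of the two events that put $i$ in $\cS$ has Gaussian probability at most $Ce^{-(\log n)^2/2}$. So the single integrals of $\tilde\ell_i$ are smaller than every power of $1/m$. Centering $\tilde\ell_i$ gives a kernel $\ell_i^\circ$ with $|\ell_i^\circ|\leq4\tau$ and $\prod_i(1+\tilde\ell_i)\leq2\prod_i(1+\ell_i^\circ)$.

Group the terms of \eqref{eq:sum} by node and by the two net points. There are $e^{O(K^2)}$ groups. In each group the indicators add up to a product $f(A)g(B)$ with $0\leq f,g\leq K+1$. Let $p=1+4\tau$. Lemma \ref{lem:kernel}(a) and H\"older's inequality give
\[
\sum_{\text{groups}}\bbE_0\Big[fg\prod_i(1+\ell_i^\circ)\Big]\leq(K+1)^2e^{O(\tau K^2)}\Big(\sum_{\text{groups}}\bbE_0f\,\bbE_0g\Big)^{1/p}.
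\]
By Lemma \ref{lem:haar} with $\lambda=1-c_1/2$, the average of the last sum over $U,V$ is at most $\exp(O(K)-\frac12(1-c_1/2)(s+s'))$. Apply Jensen's inequality and include \eqref{eq:largerows}. The logarithm of the probability in the lemma is then at most
\[
O(K)+O(\tau K^2)-(c_1/4-o(1))(s+s').
\]
We have $K=o(s+s')$. The bound on $K$ gives $K^{2+k/2}\leq n^{1+k/2-\Omega(1)}$, so $\tau K^2=o(s+s')$ as well. This proves the lemma for $\rho\leq\frac12$.

If $\rho>\frac12$, do not use \eqref{eq:part} on Alice's side. Keep $F_\omega$ in place of $E_\omega$ and take $X=U$, which needs no rounding. Replace $\rho$ by $r_1\leq2r_1\rho$ in the definitions of $\cS$ and $\tau$. Now \eqref{eq:largerows} follows directly from $z_i\leq M$ and $|\cS|=o(n)=o(s)$. Step 3 is unchanged.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:large}]
At the root, $P$ depends only on $A$, which is independent of $U$, and similarly for $P'$. By Lemma \ref{lem:haar}, $s_A+s_B\leq J$ there with probability $1-o(1)$. At the first step with $s_A+s_B>J$, the quantity that did not change is at most $J$. Lemma \ref{lem:barrier} and a union bound over the polynomially many steps and values $s,s'$ show that such a step exists with probability $o(1)$. Thus $\|U^T\hat u\|^2+\|V^T\hat v\|^2\leq J/n=o(1)$ with probability $1-o(1)$.
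\end{proof}

\subsection{Proof of Theorem \ref{thm:general}}
\begin{proof}[Proof of (a) and (b)]
The parties build $\hU,\hV$ one orthonormal column at a time, starting with no columns. Say that they have \emph{accuracy} $\delta$ if $\|\hU-UO\|+\|\hV-VO'\|\leq\delta$ for some $O,O'$ with orthonormal columns. We show how to add a column and retain accuracy $O(\sqrt\delta)$, using $C_\delta n$ fresh samples. This suffices, since there are $r_1+r_2$ stages and the first $\delta$ may be taken arbitrarily small.

Let $S,T$ be the ranges of $O,O'$, and let $z=(y,O^T\ba,O'^T\bb)$. A \emph{test} consists of degrees $(k,l)\neq(0,0)$ and a bounded function $\psi(z)$ that is uniformly Lipschitz in the coordinates other than $y$. It is \emph{cheap} if $kl=0$ or $k=l=1$. Let $h_k$ be the Hermite polynomials. For unit vectors $u,v$,
\begin{equation}\label{eq:test}
\bbE\left[\psi(z)h_k(u^Ta)h_l(v^Tb)\right]=H(U^Tu,V^Tv),
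\end{equation}
where the polynomial $H$ is homogeneous of degrees $k$ and $l$ in its two arguments. Let $H_*$ be the maximum of $|H|$ over the product of the unit balls of $S^\perp$ and $T^\perp$.

A Gaussian distribution is determined by its moments. So if $H_*=0$ for all cheap tests, then $(S,T)$ is closed. If $H_*=0$ for all tests, then $(\ba_\perp,\bb_\perp)$ is independent of $z$, and minimality forces $(S,T)$ to be the full pair. Thus every proper pair has a test with $H_*>0$, and in case (b) a cheap one. For each test, $H_*$ is continuous in $(O,O')$. By compactness, there are a finite list of such tests and $c>0$ such that, at every stage, some test in the list has $H_*\geq c$.

Replace $z$ by $\hat z=(y,\hU^Ta,\hV^Tb)$ in \eqref{eq:test}, and restrict to $u\perp\hU$ and $v\perp\hV$. The expectation becomes $H(P_{S^\perp}U^Tu,P_{T^\perp}V^Tv)+O(\delta)$, and its largest modulus is $H_*+O(\delta)$. Suppose a test in the list and a pair $u,v$ attain the overall maximum up to $O(\delta)$. By homogeneity,
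\[
\|P_{S^\perp}U^Tu\|^k\,\|P_{T^\perp}V^Tv\|^l\geq1-O(\delta).
\]
Appending $u$ if $k\geq1$, and $v$ otherwise, gives accuracy $O(\sqrt\delta)$.

It remains to perform the maximization. Replace $h_k,h_l$ by bounded Lipschitz functions within $\delta$ in $L^2(\gamma)$. When $\|A\|,\|B\|\leq C\sqrt m$, the empirical average is $O_\delta(1)$-Lipschitz in $(u,v)$. Hoeffding's inequality on a net shows that, for a batch of $C_\delta n$ samples, it is uniformly within $\delta$ of its mean with probability $1-o(1)$.

In case (b), the parties exchange the values $\hat z_i$ with $O(n\log n)$ bits. A test with $kl=0$ is then maximized by one party alone. For $k=l=1$, let $D$ be diagonal with entries $\psi(\hat z_i)$, and consider
\[
\tfrac1m(I-\hU\hU^T)A^TDB(I-\hV\hV^T).
\]
By Bernstein's inequality on a net, this matrix is within $\delta$ of its mean in operator norm. The power method of Section \ref{sec:warm} maximizes its bilinear form up to $\delta$ with $O(n\log^2n)$ bits.

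In case (a), Alice rounds the entries of $A$ to a grid of constant spacing $\delta'$. With probability $1-o(1)$, she can send them with $O(n^2)$ bits. The rounding errors are independent, centered, and bounded by $\delta'$, so their matrix has norm $O(\delta'\sqrt m)$. For small $\delta'$ this changes each empirical average by at most $\delta$. Bob performs all the stages himself, and returns $\hU$ with $O(n\log n)$ bits.
\end{proof}

\begin{proof}[Proof of (c)]
Let $(S,T)$ be a proper closed pair. If $T=\bbR^{r_2}$, then \eqref{eq:closed} says that the link ignores $\ba_\perp$, which contradicts minimality. By symmetry, both $S^\perp$ and $T^\perp$ are nonzero.

Give both parties, at no cost, the matrices $UP_S,VP_T$ and all the values $z_i=(y_i,\ba_{i,S},\bb_{i,T})$. Restrict the features to the orthogonal complements of $US$ and $VT$. The remaining parts of $U,V$ are uniformly distributed there. We obtain an instance of our model with response $z$, and with ranks $\dim S^\perp$ and $\dim T^\perp$.

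By \eqref{eq:closed}, the new link is joint and has $\sigma=0$. Its density is $p(y|\ba,\bb)/p(y|\ba_S,\bb_T)\in[M^{-2},M^2]$, so it is noisy. Apply Theorem \ref{thm:sharp}(b), after adding samples if necessary, or Theorem \ref{thm:large} with $k=1$, to each column of $\hU$. In either regime $\|P_{S^\perp}U^T\hU\|_\rmF\to0$ in probability. Hence
\[
\|\tU^T\hU\|_\rmF^2=r_1-\|U^T\hU\|_\rmF^2\geq r_1-\dim S-o(1)\geq1-o(1).
\]
The same argument applies to $\hV$.
\end{proof}

\end{document}
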